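# On the Price of Data Enrichment in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A small study of a target population can be enriched with external data whose regression coefficients may differ. One would like to gain when the two sources agree and lose nothing when they do not. This is impossible when the small data estimator is a posterior mean under a proper prior, or the maximum likelihood or Firth estimator in a saturated logistic model. For these estimators we determine the least possible loss, assuming bounded regular designs and, for the posterior mean, a smooth positive prior with three moments.

Define the harm as $n$ times the largest increase in mean squared error, where $n$ is the size of the small study. We require a fraction $g$ of the gain from pooling whenever the two coefficient vectors coincide in a given ball. With $p\ge3$ coefficients and $g$ below a positive threshold, the least harm is asymptotic to a constant times $n^{-p/2}$, and we identify the constant. Above the threshold, or when $p\le2$, it stays bounded away from zero. James–Stein and plug-in weights incur harm of order at least $n^{-1}$. In the isotropic case, as first $n$ and then $p$ grows, the least harm divided by the pooling gain is asymptotic to the prior probability of a level $g$ confidence ellipsoid. We also treat many binomial cells of a fixed size $m\ge2$, with beta priors and known external probabilities. There the least increase in squared error is exponentially small, and we find its exact exponent.

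## 1. Introduction

A carefully designed study of a disease outcome is often too small to estimate all exposure effects well, while large cohorts from other populations record the same variables. Zheng et al. (2019) call these sources the small data and the big data. They combine two logistic regression fits through a weight matrix, aiming for an estimator that reduces the mean squared error (MSE) when the populations are alike and never increases it. The second aim cannot be met if the small data estimator is already admissible. The question then becomes quantitative: how much harm must be accepted in exchange for a given gain?

Earlier work approaches this question from three sides. For normal data, Green and Strawderman (1991), Chen, Owen and Shi (2015) and Wang and Lin (2026) give enriched estimators that dominate the usual small data estimator. Their exact guarantees rest on normality and on the inadmissibility of that estimator. For nonlinear models, the guarantees of Hansen (2016) and Zheng et al. (2019) are asymptotic, and that of Hector and Martin (2024) concerns an oracle tuning parameter. In the opposite direction, Johnson (1971) and Gutmann (1982) showed that Stein's paradox is absent for binomial and other finite sample spaces. Finally, Hodges and Lehmann (1952) posed the trade-off between gain and maximum risk. Berger (1982), Bickel (1984) and Armstrong, Kline and Sun (2025) studied it in normal and limiting normal experiments. A normal limit can show that the harm tends to zero, but it does not give its size.

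In this work we find the size, including the leading constant, for Bayes estimators in logistic regression and for maximum likelihood in saturated designs. With $p\ge3$ coefficients and a required gain below a threshold, the harm need only be of order $n^{-p/2}$. It is governed by the prior probability that the two sources appear to agree. The same principle holds, on an exponential scale, for many sparse cells. To our knowledge these rates are new, and they quantify how narrowly Stein's paradox fails for binary outcomes. The proofs draw on the potential-theoretic view of admissibility of Brown (1971) and Stein (1981), on second order risk calculations like those of Ghosh and Sinha (1981), and on the duality between binomial and Landau laws in Letac (2022).

Section 2 sets up the model and the price of enrichment, and relates it to weighted shrinkage. Section 3 states the theorems and the idea of the proofs. Section 4 discusses their scope. Full proofs are in the Appendix.

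## 2. Methods

### 2.1 Notation and Model

The outcomes $Y_i\in\{0,1\}$ are independent with means $\mu_i$. The log odds are $x_i^T\beta$ in the small data and $x_i^Tb$ in the big data, where $b=\beta+\gamma$. Both $\beta$ and the bias $\gamma$ range over $\mathbb R^p$. The sample sizes are $n$ and $n_B$. We assume:

**(D)** The dimension $p$ is fixed, and the covariates are nonrandom and uniformly bounded. In each data set their empirical distribution converges weakly to a law with nonsingular second moment matrix. Also $n/n_B\to\rho\in[0,\infty)$.

Write $\hat\beta$ and $\hat\beta_B$ for the two maximum likelihood estimators (MLEs). Let $I_n(\beta)=n^{-1}\sum\mu_i(1-\mu_i)x_ix_i^T$, summed over the small data. Let $V_n=I_n^{-1}$, with limit $V$, and let $V_B$ be the corresponding limit for the big data. When $\gamma=0$, the limiting covariance of $\sqrt n(\hat\beta-\hat\beta_B)$ is $\Omega=V+\rho V_B$.

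### 2.2 Small data estimators

The estimator $\hat\beta_S$ to be enriched is one of the following. Each comes with a probability density $\pi$ on $\mathbb R^p$.

**(S1)** The posterior mean under a positive, infinitely differentiable prior density $\pi$ with finite third moment. Any design satisfying (D) is allowed.

**(S2)** The small design is saturated, with $p$ fixed covariate patterns, and cell $j$ has $k_j$ events among $m_j$ subjects. The estimator fits the cell log odds by
$$\log\frac{k_j+a}{m_j-k_j+a}$$
for a fixed $a\ge0$. Here $\pi$ is the density of $\beta$ when the cell probabilities are independent Beta$(a+\frac12,a+\frac12)$.

In (S2), $a=0$ gives the MLE and $a=\frac12$ gives the estimator of Firth (1993). When $a=0$, samples with an infinite MLE are left unchanged by every competitor and contribute zero to all comparisons.

### 2.3 The price of enrichment

The loss is $(\tilde\beta-\beta)^TL(\tilde\beta-\beta)$ for a fixed positive definite $L$. An enriched estimator is $\tilde\beta=\hat\beta_S+h$, where $h$ is any function of both data sets. Its scaled excess MSE is
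$$\Delta_n(\beta,b)=nE\{h^TLh+2h^TL(\hat\beta_S-\beta)\},$$
and its *harm* is $\sup_{\beta,b}\Delta_n(\beta,b)$.

At $\beta=b$, pooling reduces the scaled asymptotic MSE by $G(b)=\operatorname{tr}(LV\Omega^{-1}V)$. Fix a closed ball $K$ of positive radius and $g\in(0,1)$. The *price* is
$$H_n(g)=\inf\Big\{\sup_{\beta,b\in\mathbb R^p}\Delta_n(\beta,b):\ \Delta_n(b,b)\le-gG(b)\text{ for all }b\in K\Big\}.\tag{1}$$
The gain is required only on $K$, but the harm is the exact worst case over all $\beta$ and $\gamma$.

Lemma 1 in the Appendix provides probability densities $\pi_n\to\pi$ such that, for every $h$ and $b$,
$$\int\Delta_n(\beta,b)\,\pi_n(\beta)\,d\beta=n\int E(h^TLh)\,\pi_n(\beta)\,d\beta.\tag{2}$$
Every nonzero correction therefore has positive harm.

### 2.4 A normal problem

Evaluate all matrices at $b$. Put $N=V^{-1}L^{-1}V^{-1}$ and $|v|_N^2=v^TNv$. Let $Z$ be normal with mean $\theta$ and covariance $\Omega$. For a vector field $f:\mathbb R^p\to\mathbb R^p$ with $E_\theta|f(Z)|^2<\infty$ for all $\theta$, define
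$$S_f(\theta)=-2E_\theta\{f(Z)^T\Omega^{-1}(Z-\theta)\},\qquad D_f(\theta)=E_\theta|f(Z)|_N^2-S_f(\theta).$$
Here $D_f$ is the local limit of the excess MSE for the correction $h=n^{-1/2}L^{-1}V^{-1}f\{\sqrt n(\hat\beta-\hat\beta_B)\}$, when $f$ is bounded and continuous.

Call $f$ *safe* if $D_f\le0$ everywhere. A safe field has $S_f\ge0$, and we define its *flux* as
$$\Phi(f)=\int S_f(\theta)\,d\theta\in[0,\infty].$$
When $\operatorname{div}f$ is integrable, Stein's identity gives $\Phi(f)=-2\int\operatorname{div}f$. The threshold and the constant in our main theorem are
$$g^*(b)=\sup_{f\text{ safe}}\frac{-D_f(0)}{G(b)},\qquad C(b,g)=\inf\{\Phi(f): f\text{ safe},\ D_f(0)\le-gG(b)\}.$$
Put $g_K^*=\inf_{b\in K}g^*(b)$.

### 2.5 Relationship to weighted shrinkage estimators

At a fixed $\gamma\ne0$, James–Stein shrinkage toward $\hat\beta_B$ moves the estimate by an amount of order $n^{-1}$. The plug-in second order weight of Zheng et al. (2019) moves it by at least that order. By (2) and Fatou's lemma, either rule applied to $\hat\beta_S$ has harm at least $c/n$ for some $c>0$. The estimators constructed below move it by only $O(n^{-p/2})$ at a fixed $\gamma\neq0$.

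## 3. Theoretical Results

The first theorem gives the price for every $g$ other than the threshold itself.

**Theorem 1:** Assume (D), and let $\hat\beta_S$ be as in (S1) or (S2).

(a) If $p\ge3$, then $g_K^*>0$, and for $0<g<g_K^*$,
$$\lim_{n\to\infty}n^{p/2}H_n(g)=\sup_{b\in K}\pi(b)\,C(b,g)\in(0,\infty).$$

(b) If $g>g_K^*$, then $\liminf_n H_n(g)>0$. When $p\le2$ this holds for every $g>0$.

The proof also shows that the limit in (a) tends to $\pi(b)C(b,g)$ as $K$ shrinks to its centre $b$, provided $g<g^*(b)$. We next evaluate this constant in the isotropic case, where $N$ is a multiple of $\Omega^{-1}$. This occurs, for example, when the two covariate distributions agree and $L=V(b)^{-1}$. Let $\chi^2_{p,g}$ be the $g$-quantile of $\chi^2_p$.

**Theorem 2:** Suppose $N$ is a multiple of $\Omega^{-1}$ at $b$. Then $g^*(b)$ depends only on $p$, and
$$C(b,g)=c_p(g)\,G(b)\operatorname{vol}\{x:x^T\Omega^{-1}x\le\chi^2_{p,g}\},$$
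where $c_p(g)$ depends only on $p$ and $g$. For each fixed $g\in(0,1)$, we have $g<g^*(b)$ for all large $p$, and $c_p(g)\to1$ as $p\to\infty$.

Thus, letting $n\to\infty$, then shrinking $K$ to $b$, and then letting $p\to\infty$,
$$\frac{\text{least harm}}{\text{gain from pooling}}\ \sim\ \pi\{\beta:\ n(\beta-b)^T\Omega^{-1}(\beta-b)\le\chi^2_{p,g}\}.$$

The last theorem concerns risk prediction in a saturated model with many small cells. Let $k_j\sim\text{Bin}(m,\mu_j)$ independently for $j=1,\dots,p$. The small data estimator is $\hat\mu_j=(k_j+a)/(m+2a)$, and the loss is $|\tilde\mu-\mu|^2$. The big data supply a known vector $\mu^B\in[0,1]^p$.

Consider estimators whose risk at $\mu^B$ is at most $1-g$ times that of $\hat\mu$. Let $H^{(p)}(g)$ be the infimum, over these, of the largest excess risk over $\mu\in[0,1]^p$. Let $M$ be the law of the counts under independent Beta$(a,a)$ priors, and let KL denote Kullback–Leibler divergence.

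**Theorem 3:** Fix $m\ge2$, $a>0$ and $g\in(0,1)$. Uniformly in $\mu^B$, as $p\to\infty$,
$$\log H^{(p)}(g)=-\mathrm{KL}(P_{\mu^B}\,\|\,M)+o(p).$$
Moreover $\mathrm{KL}(P_{\mu^B}\|M)\ge cp$, where $c>0$ depends only on $m$ and $a$.

The idea behind Theorem 1 is as follows. By (2), the cross term of the excess MSE averages to zero under the prior. A local safe field makes this average negative by $n^{-p/2}\pi(b)\Phi(f)$ near $\beta=b$, and that amount must be repaid elsewhere. A field decaying like $|x|^{1-p}$ carries the debt out of the local neighbourhood, and its tail is square integrable exactly when $p\ge3$. We then solve a divergence equation to spread the repayment almost uniformly over the prior. For Theorem 3, a variance inequality and the minimax theorem do the spreading.

## 4. Discussion

For the estimators studied here, enrichment with no harm at all is impossible. With three or more coefficients and a gain below the threshold, however, the unavoidable harm is of smaller order than that of the usual shrinkage weights. Theorems 1 and 3 have a common reading. In regular models the divergence of the true law from the prior predictive law grows like $(p/2)\log n$ (Clarke and Barron, 1990), so in both regimes the logarithm of the price is, to first order, minus that divergence.

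The results have limits. They are asymptotic evaluations of an exact worst-case risk, and we do not say how large $n$ must be. The case $g=g_K^*$ is not settled. The attaining estimators come from a variational problem or a minimax argument and have no closed form. The loss is a total over coefficients, so single coefficients are not protected. Finally, the lower bound uses (2), and we make no claim about the MLE in unsaturated designs.

## Appendix

Below, $c$ and $C$ are positive constants and $\langle x\rangle=(1+|x|^2)^{1/2}$. We often use
$$\langle x+y\rangle^t\le C\langle x\rangle^t\langle y\rangle^{|t|}.\tag{3}$$

### A.1 Properties of the small data estimator

Let $\mathcal E$ be the event that $\hat\beta$ exists and $|\hat\beta-\beta|\le1$, and put $X=\sqrt n(\hat\beta-\beta)$. The divergence of a matrix is taken row by row.

**Lemma 1:** (a) Locally uniformly in $\beta$, $P(\mathcal E^c)=O(e^{-cn})$ and each moment of $X1_{\mathcal E}$ is bounded. For a closed ball $\mathcal B$, we have $(1+|\beta|)P_\beta(\hat\beta\in\mathcal B)=O(e^{-cn})$ uniformly over $\beta$ at distance at least one from $\mathcal B$. The analogous statements hold for $\hat\beta_B$.

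(b) We have $\hat\beta_S-\hat\beta=O(n^{-1})$ uniformly over samples with $\hat\beta$ in a compact set. Locally uniformly in $\beta$,
$$nE\{(\hat\beta_S-\beta)1_{\mathcal E}\}=\pi^{-1}\operatorname{div}(\pi V_n)+O(n^{-1/2}),$$
$$nE\{(\hat\beta-\beta)(\hat\beta_S-\beta)^T1_{\mathcal E}\}=V_n+O(n^{-1/2}).$$

(c) There are probability densities $\pi_n\to\pi$, locally uniformly, such that $\hat\beta_S$ is the posterior mean under $\pi_n$ whenever it is finite. Hence (2) holds.

*Proof.* (a) Put $s=n^{-1}\sum x_i(Y_i-\mu_i)$. The log likelihood $\ell$ has Hessian $-nI_n$. By (D), $I_n$ and its derivatives converge locally uniformly, and the limit of $I_n$ is positive definite. So for $t\le1$, $|s|<ct$ implies $|\hat\beta-\beta|\le t$. Hoeffding's inequality gives the first assertion.

If $\hat\beta\in\mathcal B$, concavity gives $\ell(\beta)\le\ell(0)+n(C-c|\beta|)$. Summing the likelihood over such samples proves the second assertion for large $|\beta|$. The first assertion covers the remaining compact set.

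(b) Taylor expansion of the likelihood equation gives, on $\mathcal E$,
$$\hat\beta-\beta=V_ns-\tfrac12V_n\nabla I_n[V_ns,V_ns]+O(|s|^3).$$
Since $Ess^T=I_n/n$, the mean on $\mathcal E$ is $-(2n)^{-1}V_n\nabla\log\det I_n+O(n^{-3/2})$. Next, uniformly for $\hat\beta$ in a compact set,
$$\hat\beta_S=\hat\beta+n^{-1}\{V_n\nabla(\log\pi-\tfrac12\log\det I_n)\}(\hat\beta)+O(n^{-3/2}).$$
In (S1) this is Laplace's expansion of the posterior mean. The region outside a unit ball about $\hat\beta$ contributes $O(e^{-cn})$ by concavity. In (S2) it follows by expanding the logarithms.

The array $\nabla I_n$ is symmetric in its three indices, so $\operatorname{div}V_n=-V_n\nabla\log\det I_n$. Combining these facts gives (b).

(c) In (S1) take $\pi_n=\pi$. In (S2), $\beta$ is a linear function of the cell log odds, so it suffices to treat one cell of size $m$ and take products. Put
$$\Psi(t)=(t+a)\log(t+a)+(m+a-t)\log(m+a-t).$$
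The function $s^s$, $s\ge0$, is the Laplace transform of a Landau law (Letac, 2022, Section 4). Convolving two tilted copies, one of them reflected, gives a measure $\nu$ with $\int e^{t\eta}\nu(d\eta)=e^{\Psi(t)}$ on $[-a,m+a]$.

Give the log odds $\eta$ the prior proportional to $(1+e^\eta)^m\nu(d\eta)$. It is proper, and the marginal probability of $k$ is proportional to $\binom mke^{\Psi(k)}$. The posterior mean is $\Psi'(k)$, which is the stated estimator.

It remains to find the limit of the prior density. Let $\eta_m\to\eta$, and let $\mu$ be the probability with log odds $\eta$. Take $k$ nearest to the mean count under $\eta_m$. The posterior characteristic function has modulus
$$\exp\Big[-\int_0^{|s|}\Big\{\arctan\frac u{k+a}+\arctan\frac u{m+a-k}\Big\}du\Big]\le e^{-c\min(s^2/m,\,|s|)}.$$
By Fourier inversion, the standardized posterior density converges uniformly to the normal density. The posterior variance is $\Psi''(k)\sim1/\{m\mu(1-\mu)\}$. So the ratio of posterior density to likelihood at $\eta_m$ is asymptotic to $m\mu(1-\mu)$.

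By Stirling's formula, the marginal probability of $k$ is asymptotic to $m^{-1}$ times the Beta$(a+\frac12,a+\frac12)$ density at $\mu$. The prior density at $\eta_m$ is the product of this marginal probability and the preceding ratio, so it has the required limit. ∎

### A.2 Lower bounds in Theorem 1

Fix $b_0\in K$ and evaluate all limiting matrices there. Suppose that, along a subsequence, some estimators satisfy the constraint in (1) and have harms $\bar H_n\to0$. We may assume that $n^{p/2}\bar H_n$ converges in $[0,\infty]$. We shall find a safe $f$ with
$$D_f(0)\le-gG(b_0),\qquad\pi(b_0)\Phi(f)\le\lim n^{p/2}\bar H_n.\tag{4}$$

*The limit field.* Choose balls $\mathcal B_n\subset K$ of radius $n^{-1/4}$ converging to $b_0$. Let $Q_{n,\theta}$ be the law obtained by drawing $\bar b$ uniformly from $\mathcal B_n$ and generating the data with
$$\beta=\bar b+V\Omega^{-1}\theta/\sqrt n,\qquad b=\bar b-\rho V_B\Omega^{-1}\theta/\sqrt n.$$
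Thus $\beta-b=\theta/\sqrt n$. Put
$$\xi_n=\sqrt nVLh,\qquad Z_n=\sqrt n(\hat\beta-\hat\beta_B),\qquad U_n=\sqrt n(\hat\beta-\bar b)-V\Omega^{-1}Z_n,$$
setting undefined quantities to zero.

Under $Q_{n,\theta}$, the variable $n|\hat\beta_S-\beta|^2$ is uniformly integrable. On $\mathcal E$ this follows from Lemma 1. Off $\mathcal E$ it follows from Hölder's inequality, because $E|\hat\beta_S|^3$ grows at most polynomially. Indeed, in (S1) the density of $\beta$ is at most $Cn^{p/4}\pi$, and in (S2) every finite value of $\hat\beta_S$ is $O(\log n)$. Since the harm is bounded, $E|\xi_n|^2$ is bounded too.

Along a further subsequence, $(\xi_n,Z_n,U_n)$ converges in law under $Q_{n,0}$ to some $(\xi,Z,U)$, with $Z$ normal with mean zero and covariance $\Omega$. We claim that $U$ has mean zero and is independent of $(\xi,Z)$.

If $\rho=0$, then $U=0$. If $\rho>0$, shift both coefficient vectors by $t/\sqrt n$. Expanding the log likelihood shows that the log likelihood ratio for this shift is
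$$t^T\Sigma^{-1}U_n-\tfrac12t^T\Sigma^{-1}t+o_P(1),\qquad\Sigma=\rho V_B\Omega^{-1}V.$$
The shift changes the marginal law of the data by $o(1)$ in total variation, because it is negligible relative to the radius of $\mathcal B_n$. Since $(\xi_n,Z_n)$ depends only on the data, Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives
$$E(e^{t^T\Sigma^{-1}U}\mid\xi,Z)=e^{t^T\Sigma^{-1}t/2}\quad\text{for every }t.$$
This proves the claim.

Similarly,
$$\log(dQ_{n,\theta}/dQ_{n,0})=\theta^T\Omega^{-1}Z_n-\tfrac12\theta^T\Omega^{-1}\theta+o_P(1).$$
So under $Q_{n,\theta}$ the limit $Z$ has mean $\theta$, and the conditional law of $(\xi,U)$ given $Z$ is unchanged. Also $\sqrt n(\hat\beta_S-\beta)$ converges jointly to $U+V\Omega^{-1}(Z-\theta)$.

Put $f(Z)=E(\xi\mid Z)$ and $S_n(\beta,b)=-2nE\{h^TL(\hat\beta_S-\beta)\}$. Let $\bar S_n(\theta)$ be the average of $S_n$ over $\bar b$. Uniform integrability gives $\bar S_n(\theta)\to S_f(\theta)$. Jensen's inequality and Fatou's lemma give $E_\theta|f|_N^2\le\liminf E|\xi_n|_N^2$. Hence $f$ is safe and $D_f(0)\le-gG(b_0)$.

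*The flux.* We have $\bar H_n+S_n\ge\bar H_n-\Delta_n\ge0$. By (2), for every $b$,
$$\int\{\bar H_n+S_n(\beta,b)\}\pi_n(\beta)\,d\beta=\bar H_n.$$
Integrate this over $b$ in the $CR/\sqrt n$ neighbourhood of $\mathcal B_n$, whose volume is asymptotic to that of $\mathcal B_n$. Restrict the integral to $\bar b\in\mathcal B_n$ and $|\theta|\le R$. The map $(\bar b,\theta)\mapsto(\beta,b)$ has Jacobian $n^{-p/2}$, so
$$n^{p/2}\bar H_n\ge\{\pi(b_0)+o(1)\}\int_{|\theta|\le R}\{\bar H_n+\bar S_n(\theta)\}\,d\theta.$$
Fatou's lemma and $R\to\infty$ complete the proof of (4).

Since $b_0\in K$ was arbitrary, (4) gives the lower bound in part (a) and the first assertion of part (b).

Next, $D_f$ is the excess risk of $Z+\Omega Nf(Z)$ over $Z$ under the quadratic loss with matrix $(\Omega N\Omega)^{-1}$. For $p\le2$, $Z$ is admissible under every positive definite quadratic loss (James and Stein, 1961). So $g^*=0$, which completes (b).

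Finally, a safe field satisfies
$$\Phi(f)\ge\int|f(x)|_N^2\,dx,\tag{5}$$
and $-D_f(0)\le S_f(0)\le C\|f\|_2$. Thus $C(b,g)>0$. ∎

### A.3 Approximation of safe fields

From now on $p\ge3$. Let $\mathcal S^t$ be the class of smooth functions or fields whose derivatives of each order $j\ge0$ are $O(\langle x\rangle^{t-j})$. Call $f$ *tame* if $f\in\mathcal S^{1-p}$ and $\operatorname{div}f$ is integrable. Put
$$q(f)=|f|_N^2+2\operatorname{div}f,$$
so that $D_f(\theta)=E_\theta\,q(f)(Z)$ by Stein's identity.

Let $\Gamma$ be the Newtonian kernel, with $-\operatorname{div}\nabla\Gamma=\delta_0$. If $w\in\mathcal S^{-p-1/2}$, then $\Gamma*w\in\mathcal S^{2-p}$. To see this at a large $x$, split the convolution smoothly at distance $|x|/2$ from $x$. Differentiate $w$ in the near part and $\Gamma$ in the far part.

**Lemma 2:** Let $\Lambda$ bound the eigenvalues of $N$. Suppose $0\le w\in\mathcal S^{-p-1/2}$ and $\Gamma*w\le2/\Lambda$. Then there is a tame field $T[w]$, depending only on $w$ and $\Lambda$, with $q(T[w])\le-w$ and $\Phi(T[w])=2\int w$.

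*Proof.* Put $u=1+(\Lambda/2)\Gamma*w$, so that $1\le u\le2$, and let $T[w]=(2/\Lambda)\nabla\log u$. Then
$$\Lambda|T[w]|^2+2\operatorname{div}T[w]=-2w/u\le-w.$$
The field lies in $\mathcal S^{1-p}$, and the identity shows that its divergence is integrable. Since $u\to1$ at infinity, the divergence theorem gives the flux. ∎

Write $f_\circ=T[\epsilon_0\langle x\rangle^{-p-1/2}]$ for a small $\epsilon_0>0$. With one $\Lambda$ for all $b\in K$, this field is safe and its gain is bounded below on $K$. Hence $g_K^*>0$.

We write $\varpi(x)$ for any bound of the form $-c\langle x\rangle^{-p-1/2}+C\langle x\rangle^{-p-1}$. Such a bound is negative for large $|x|$. By (3), averaging it over a random shift with bounded moments gives a bound of the same form.

**Lemma 3:** For each safe $f$ and $\epsilon>0$, there is a tame $\tilde f$ with $D_{\tilde f}<0$ everywhere and
$$q(\tilde f)\le\varpi,\qquad D_{\tilde f}(0)\le D_f(0)+\epsilon,\qquad\Phi(\tilde f)\le\Phi(f)+\epsilon.$$

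*Proof.* After a linear change of variables, assume $\Omega$ is the identity. Let $\phi_t$ be the centred normal density with variance $t$ in each coordinate.

Safety and the Cauchy–Schwarz inequality bound $E_\theta|f|^2$ uniformly in $\theta$. So for $0<s<\frac12$, the field $f_s=\phi_s*f$ is bounded and has bounded derivatives of all orders. Put $q_s=q(f_s)$. Jensen's inequality gives $\phi_{1-s}*q_s\le D_f\le0$. Since $D_f$ is bounded and continuous, we can fix $s$ with $(\phi_1*q_s)(0)<D_f(0)+\epsilon/2$.

Let $\chi_\tau(x)=e^{-\tau|x|^2/2}$ and $t=1/(1+\tau)$. Completing the square gives, for bounded $v$,
$$\{\phi_1*(\chi_\tau v)\}(\theta)=t^{p/2}\chi_{\tau t}(\theta)\,(\phi_t*v)(t\theta).\tag{6}$$
Therefore $\phi_1*(\chi q_s)\le0$ whenever $\chi$ is a mixture of the $\chi_\tau$ with $\tau\le s$. For small $\alpha>0$ we construct a rapidly decaying $\chi$ of this kind and a tame $\tilde f$ with
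$$q(\tilde f)\le(1-3\alpha)\chi q_s+\alpha q(f_\circ).\tag{7}$$

*Finite flux.* By (5), $f_s\in L^2$. Take $\chi=\chi_\tau$, $v=\nabla\chi\cdot f_s$ and $\eta=\nabla\Gamma*v$. Then $\eta\in\mathcal S^{1-p}$ and $\operatorname{div}(\chi f_s+\eta)=\chi\operatorname{div}f_s$. As $\tau\to0$,
$$\|\eta\|_\infty\le C(\|v\|_\infty+\|v\|_2)\to0,\qquad\|\eta\|_2\le\frac2{p-2}\big\||x|v\big\|_2\to0.$$
The first bound holds because $|x|^{1-p}$ is integrable near zero and square integrable near infinity. The second follows from $\|\eta\|_2^2=\int v\,(\Gamma*v)$ and Hardy's inequality. Its limit follows by dominated convergence, since $|x||\nabla\chi_\tau|$ is uniformly bounded and tends to zero pointwise.

Thus $w=\Lambda|\eta|^2/\alpha^2$ lies in $\mathcal S^{-p-1}$ and tends to zero in $L^1\cap L^\infty$. So Lemma 2 applies for small $\tau$. Put
$$\tilde f=(1-3\alpha)(\chi f_s+\eta)+\alpha T[w]+\alpha f_\circ.$$
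Convexity of $|\cdot|_N^2$, with weights $1-3\alpha,\alpha,\alpha,\alpha$, gives (7). Integrating (6) with $-2\operatorname{div}f_s$ in place of $v$ gives $-2\int\chi\operatorname{div}f_s\le(1+\tau)^{p/2}\Phi(f)$. Hence
$$\Phi(\tilde f)\le(1+\tau)^{p/2}\Phi(f)+2\alpha\int w+\alpha\Phi(f_\circ).$$

*Infinite flux.* Take $\chi=\psi^2$, where $\psi=J^{-1}\int_0^J\chi_{\tau e^{-2u}}\,du$ and $2\tau\le s$. As a function of the radius $r$, $\psi$ satisfies $|r\psi'|\le1/J$ and $\int|\psi'|\,dr=1$. Hence
$$\sup\,\Gamma*|\nabla\psi|^2=\frac1{p-2}\int_0^\infty r\psi'(r)^2\,dr\le\frac1J.$$
For large $J$, Lemma 2 applies to $w=4\alpha^{-2}\nabla\psi^TN^{-1}\nabla\psi$. Put
$$\tilde f=(1-3\alpha)\chi f_s+\alpha T[w]+\alpha f_\circ.$$
Then (7) follows from the two inequalities
$$|\tilde f|_N^2\le(1-3\alpha)(1-\alpha)\chi|f_s|_N^2+\alpha|T[w]|_N^2+\alpha|f_\circ|_N^2,$$
$$2\nabla\chi\cdot f_s\le\alpha\chi|f_s|_N^2+\alpha w.$$

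In both cases (7) gives $D_{\tilde f}<0$ and $q(\tilde f)\le\varpi$. Also $\chi\to1$ pointwise as $\tau\to0$. Choosing first $\alpha$ and then $\tau$ small gives the remaining assertions. ∎

Tame fields have finite flux, so $C(b,\cdot)$ is finite on $(0,g^*(b))$. It is convex, because $D_f$ is convex and $\Phi$ is linear in $f$. It is therefore continuous on that interval.

### A.4 Upper bound in Theorem 1

Let $g<g_K^*$, $\kappa=\sup_K\pi(b)C(b,g)$ and $\epsilon>0$. Let $K_j$ be the set of points within distance $j$ of $K$. Write $D^b$ for $D$ with its matrices evaluated at $b$.

*Step 1: local fields.* For $b_0\in K$, Lemma 3 and the continuity of $C(b_0,\cdot)$ give a tame $f$ with $q(f)\le\varpi$ such that, at $b=b_0$,
$$D_f^b<0\text{ everywhere},\qquad D_f^b(0)<-gG(b),\qquad\pi(b)\Phi(f)<\pi(b_0)C(b_0,g)+\epsilon.$$
These inequalities persist for $b$ in a neighbourhood of $b_0$, which we take inside $K_1$. For the first one, use continuity when $\theta$ is bounded. For large $\theta$, use the bound $\varpi$, which holds locally uniformly in $b$ because $|f|^2=O(\langle x\rangle^{-p-1})$.

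Finitely many such neighbourhoods cover $K$, so $\kappa<\infty$. The persistence also proves the remark after Theorem 1.

Choose $\Lambda$ valid on $K_3$, and choose $\epsilon_0$ so that $\pi\Phi(f_\circ)<\epsilon$ there. Combine the finitely many fields by a continuous partition of unity, using $f_\circ$ on the complement of $K$. By convexity we obtain fields $f_b$, $b\in K_3$, continuous in $b$ and uniformly tame, with
$$\operatorname{div}f_b\le\varpi,\qquad D^b_{f_b}<0,\qquad\pi(b)\Phi(f_b)\le\kappa+\epsilon.$$
They satisfy $D^b_{f_b}(0)<-gG(b)$ on $K$, and $f_b=f_\circ$ off $K_1$.

*Step 2: the estimator.* Let $\zeta$ be smooth and compactly supported, with $0\le\zeta\le1$ and $\zeta=1$ on the unit ball. Let $\bar\pi\le(1+\epsilon)\pi$ be a smooth, compactly supported probability density. With $\theta=\sqrt n(\beta-b)$, put
$$w_{n,b}(\beta)=2\pi(b)\,n^{(p-1)/2}\,\nabla\zeta(\beta-b)\cdot f_b(\theta).$$
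These functions have uniformly bounded supports and derivatives. Integration by parts gives, uniformly in $b\in K_3$,
$$t_{n,b}:=\int w_{n,b}=-2\pi(b)\int\zeta(x/\sqrt n)\operatorname{div}f_b(x)\,dx\ \to\ \pi(b)\Phi(f_b).$$

A smooth, compactly supported function with zero integral is the divergence of a smooth, compactly supported field. The usual construction by successive one-dimensional integrations is linear and preserves uniform bounds on supports and derivatives. Use it to solve
$$2\operatorname{div}J^o_{n,b}=t_{n,b}\bar\pi-w_{n,b},$$
and define
$$J_{n,b}(\beta)=n^{-1/2}\pi(b)\zeta(\beta-b)f_b(\theta)+n^{-p/2}J^o_{n,b}(\beta),\qquad F_{n,b}=(\pi V_n)^{-1}J_{n,b}.$$
Then
$$2\operatorname{div}J_{n,b}=2\pi(b)\zeta(\beta-b)(\operatorname{div}f_b)(\theta)+n^{-p/2}t_{n,b}\bar\pi.\tag{8}$$
The enriched estimator is
$$\tilde\beta=\hat\beta_S+L^{-1}F_{n,\hat\beta_B}(\hat\beta)$$
when both MLEs exist and $\hat\beta_B\in K_3$. Otherwise it is $\hat\beta_S$.

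*Step 3: risk given the big data.* Write $\Delta_n(\beta\mid b)$ for the excess MSE given $\hat\beta_B=b\in K_3$. The field $F=F_{n,b}$ is supported in a fixed ball $\mathcal B$, and
$$|\nabla^jF(\beta)|\le Cn^{(j-1)/2}\langle\theta\rangle^{1-p-j},\qquad j=0,1,2.$$
Suppose $\beta$ is within distance one of $\mathcal B$, so that $\langle\theta\rangle\le C\sqrt n$. By Taylor's theorem and (3),
$$F(\hat\beta)=F(\beta)+\nabla F(\beta)(\hat\beta-\beta)+O\big(n^{-1/2}\langle\theta\rangle^{-p-1}\langle X\rangle^{p+3}\big).$$
Also $nE|F(\hat\beta)|^2=O(\langle\theta\rangle^{2-2p})$, which is $O(\langle\theta\rangle^{-p-1})$ because $p\ge3$. The event $\mathcal E^c$ contributes $O(e^{-cn})$, since $\hat\beta_S$ is bounded when $F(\hat\beta)\ne0$. Lemma 1(b) now gives
$$\begin{aligned}\Delta_n(\beta\mid b)&=2\operatorname{tr}(V_n\nabla F)+2\pi^{-1}F\cdot\operatorname{div}(\pi V_n)+O(\langle\theta\rangle^{-p-1})\\&=2\pi^{-1}\operatorname{div}J_{n,b}+O(\langle\theta\rangle^{-p-1}).\end{aligned}$$
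For all other $\beta$, Lemma 1(a) gives $\Delta_n(\beta\mid b)=O(e^{-cn})$ uniformly.

Where $\zeta(\beta-b)<1$ we have $|\theta|\ge\sqrt n$, and so $\varpi(\theta)=o(n^{-p/2})$. Put $\kappa'=(1+\epsilon)(\kappa+2\epsilon)$. By (8), for all large $n$,
$$\Delta_n(\beta\mid b)\le\kappa'n^{-p/2}+\varpi\{\sqrt n(\beta-b)\}\qquad(\beta\in\mathbb R^p,\ b\in K_3).\tag{9}$$

*Step 4: unconditional risk.* Take any sequence $(\beta_n,b_n)$ and put $\theta_n=\sqrt n(\beta_n-b_n)$. Passing to subsequences, it is enough to treat three cases.

First, suppose $b_n\in K_2$ and $|\theta_n|\to\infty$. Average (9) over $\hat\beta_B$, using Lemma 1(a). The averaged $\varpi$ is eventually negative, so $\Delta_n(\beta_n,b_n)\le\kappa'n^{-p/2}+O(e^{-cn})$.

Second, suppose $b_n\to b\in K_2$ and $\theta_n\to\theta$. The scaled correction $\sqrt nh$ is bounded and equals
$$L^{-1}V^{-1}f_b\{\sqrt n(\hat\beta-\hat\beta_B)\}+o_P(1).$$
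The central limit theorem and Lemma 1 give $\Delta_n(\beta_n,b_n)\to D^b_{f_b}(\theta)<0$. Taking $\theta_n=0$ also shows that the constraint in (1) holds on all of $K$ for large $n$.

Third, suppose $b_n\notin K_2$. Then $P(\hat\beta_B\in K_1)=O(e^{-cn})$, so we need only consider $\hat\beta_B=b\in K_3\setminus K_1$, where $f_b=f_\circ$. If $\sqrt n|\beta-b|$ is large, (9) gives $\Delta_n(\beta\mid b)\le\kappa'n^{-p/2}$. If it is bounded, every subsequential limit of $\Delta_n(\beta\mid b)$ is a normal average of $q(f_\circ)$, and so is negative. Again $\Delta_n(\beta_n,b_n)\le\kappa'n^{-p/2}+O(e^{-cn})$.

Thus $\limsup n^{p/2}H_n(g)\le\kappa'$. Letting $\epsilon\to0$ completes the proof of Theorem 1. ∎

### A.5 Proof of Theorem 2

If $N=\nu\Omega^{-1}$, substitute $f(x)=\nu^{-1}\Omega^{1/2}\bar f(\Omega^{-1/2}x)$. This reduces the problem to the case where $N$ and $\Omega$ are the identity and $G=p$. It also proves the stated scaling.

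Put $r^2=\chi^2_{p,g}=p+O(\sqrt p)$. Let $v$ be the volume of the ball of radius $r$, and let $\phi(r)$ be the value of the standard normal density $\phi$ on its boundary. We must show that the least flux is asymptotic to $pv$.

Let $F_p$ be the $\chi_p^2$ distribution function and $d=F_p'(r^2)$. We use the elementary facts
$$d=\frac{p\,v\,\phi(r)}{2r^2}\asymp p^{-1/2},\qquad F_{p-2}=F_p+2F_p',\qquad F'_{p\pm2}(r^2)\sim d,\qquad\sup|F_p''|=O(p^{-1}).$$

*Lower bound.* Let $f$ be safe with $D_f(0)\le-pg$, and put $\lambda=1/\phi(r)$. By (5) and completion of the square,
$$\Phi(f)\ge\lambda pg+\int\{(1+\lambda\phi)|f|^2+2\lambda\phi\,f\cdot x\}\,dx\ge\lambda pg-\lambda E_0\frac{|Z|^2\lambda\phi(Z)}{1+\lambda\phi(Z)}.$$
With $T$ standard logistic, the last expectation equals
$$p\,EF_{p+2}(r^2+2T)=p\{g-2d+o(d)\}.$$
Hence $\Phi(f)\ge\{2+o(1)\}\lambda pd=\{1+o(1)\}pv$.

*Upper bound.* Fix $\epsilon>0$ and $\alpha\in(0,1)$. Put $s^2=r^2+\epsilon$ and $y=(|x|/s)^{p-2}$. Let $B_0(y)=y/(1+y)$ and $B=\min(B_0,\alpha)$. Define
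$$A(y)=2B_0(y)-2\alpha B(y/p)+\alpha B(y/p^2),\qquad f(x)=-\frac{(p-2)A(y)}{2y|x|^2}\,x.$$
Since $0\le A\le2B_0$, we have $A^2/(4y^2)\le B_0'$. With $A_1=A-B_0$,
$$q(f)=\frac{(p-2)^2}{|x|^2}\Big\{\frac{A^2}{4y^2}-A'\Big\}\le-\frac{(p-2)^2}{|x|^2}A_1'(y).$$

The law of $|Z|^2$ is a Poisson mixture of the laws $\chi^2_{p+2k}$. So $f$ is safe if $\int\Xi_k\,dA_1\ge0$ for all $k\ge0$, where
$$\Xi_k(y)=u^ke^{-u/2},\qquad u=s^2y^{2/(p-2)}.$$
Now
$$\int\Xi_k\,dA_1\ge\int\{\Xi_k(y)-2\alpha\Xi_k(py)+\alpha\Xi_k(p^2y)\}\,dB(y),$$
and
$$\frac{\Xi_k(y)\,\Xi_k(p^2y)}{\Xi_k(py)^2}=\exp\{-\tfrac12u(p^{2/(p-2)}-1)^2\}.$$
On the support of $dB$ we have $u=O(p)$. So for large $p$ this ratio is at least $\alpha$, whatever $k$ is. The arithmetic–geometric mean inequality makes the integrand nonnegative, and $f$ is safe.

For the gain, use $A_1'\ge(1+y)^{-2}-2/p$. Let $T'$ have survival function $(1+e^t)^{-2}$, so that $ET'=-1$. Then
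$$-D_f(0)\ge(p-2)\big\{EF_{p-2}(s^2e^{2T'/(p-2)})-2/p\big\}=p\{g+\epsilon d+o(d)\}.$$
This exceeds $pg$ for large $p$, so $g<g^*$. Finally, the divergence theorem gives
$$\Phi(f)=pv\,(s/r)^p\,\frac{p-2}{s^2}\,A(\infty)\sim pv\,e^{\epsilon/2}(2-\alpha^2).$$
Let $\epsilon\to0$ and $\alpha\to1$. ∎

### A.6 Proof of Theorem 3

Write $\Delta(\mu)$ for the excess risk over $\hat\mu$. Constants do not depend on $p$ or $\mu^B$.

**Lemma 4:** There is $c_1>0$, depending only on $m$ and $a$, with the following property. For every event $E'$, some estimator satisfies $\Delta(\mu)\le c_1\{2M(E')-P_\mu(E')\}$ for all $\mu\in[0,1]^p$.

*Proof.* For a prior $\nu$ with marginal law $P_\nu$, the least value of $\int\Delta\,d\nu$ is $-\mathcal R(\nu)$, where
$$\mathcal R(\nu)=\sum_kP_\nu(k)\,|E_\nu(\mu\mid k)-\hat\mu(k)|^2.$$
Estimators with values in $[0,1]^p$ form a compact convex set, on which the risk is convex and continuous. By the minimax theorem, it suffices to prove $\mathcal R(\nu)\ge c_1\{P_\nu(E')-2M(E')\}$ for all $\nu$.

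Put $\varphi=P_\nu/M$. Fix a cell $j$ and the other counts $k_{-j}$. For $l=0,\dots,m+1$, let $\alpha_l$ be the Beta$(a,a)$ mean of $t^l(1-t)^{m+1-l}$. Define $u_l$ by
$$\alpha_lu_l=\frac1{M(k_{-j})}\int\mu_j^l(1-\mu_j)^{m+1-l}P_\mu(k_{-j})\,\nu(d\mu).$$
At $k_j=l$, the value of $\varphi$ is a convex combination of $u_l$ and $u_{l+1}$, and
$$E_\nu(\mu_j\mid k)=\frac{\alpha_{l+1}u_{l+1}}{\alpha_lu_l+\alpha_{l+1}u_{l+1}},\qquad\hat\mu_j=\frac{\alpha_{l+1}}{\alpha_l+\alpha_{l+1}}.$$
With $0/0=0$, the contribution of $(j,k_{-j})$ to $\mathcal R(\nu)$ is $M(k_{-j})$ times
$$\sum_{l=0}^m\binom ml\frac{\alpha_l^2\alpha_{l+1}^2(u_{l+1}-u_l)^2}{(\alpha_l+\alpha_{l+1})^2(\alpha_lu_l+\alpha_{l+1}u_{l+1})}\ge c\sum_{l=0}^m(\sqrt{u_{l+1}}-\sqrt{u_l})^2.$$
The right side is at least a constant times $\operatorname{Var}_M(\sqrt\varphi\mid k_{-j})$.

Since $M$ is a product measure, a variance is at most the sum of the expected coordinatewise conditional variances (Efron and Stein, 1981). Therefore $\mathcal R(\nu)\ge c\operatorname{Var}_M\sqrt\varphi$. As $E_M\sqrt\varphi\le1$, we have $(\sqrt\varphi-E_M\sqrt\varphi)^2\ge\varphi/2-1$. Integrating this over $E'$ proves the lemma. ∎

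Let $R_0$ be the risk of $\hat\mu$ at $\mu^B$, and put $\mathcal K=\mathrm{KL}(P_{\mu^B}\|M)$. By compactness, $R_0\ge cp$. Likewise $\mathcal K\ge cp$, because for $m\ge2$ the beta-binomial law is not binomial. Under $P_{\mu^B}$, the variable $\log(P_{\mu^B}/M)$ has mean $\mathcal K$ and variance $O(p)$. Fix a small $\epsilon>0$.

*Lower bound.* We may assume that $\tilde\mu=\hat\mu+h$ lies in $[0,1]^p$. The gain requirement gives $gR_0\le2\sqrt p\,E_{\mu^B}|h|$. Since $|h|\le\sqrt p$, the event $\{|h|\ge c\sqrt p\}$ has $P_{\mu^B}$-probability at least $c$. For large $p$ its $M$-probability is therefore at least $(c/2)e^{-\mathcal K-\epsilon p}$. As $\hat\mu$ is the posterior mean,
$$\sup_\mu\Delta(\mu)\ge E_M|h|^2\ge c\,e^{-\mathcal K-\epsilon p}.$$

*Upper bound.* The statistic
$$U=\sum_j\Big\{\frac{k_j(k_j-1)}{m(m-1)}-\frac{2\mu_j^Bk_j}m+(\mu_j^B)^2\Big\}$$
has mean $|\mu-\mu^B|^2$. Let $E_1$ be the event
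$$|\hat\mu-\mu^B|^2\ge R_0/2,\qquad U\le R_0/16,\qquad\log(P_{\mu^B}/M)\ge\mathcal K-\epsilon p.$$
Then $P_{\mu^B}(E_1)\to1$ and $M(E_1)\le e^{-\mathcal K+\epsilon p}$.

Let $E_2$ consist of the samples that differ from some member of $E_1$ in at most $\epsilon p$ cells. The one-cell probabilities under $M$ are bounded below, so
$$M(E_2)\le M(E_1)\sum_{i\le\epsilon p}\binom piC^i\le e^{-\mathcal K+\delta(\epsilon)p},$$
where $\delta(\epsilon)\to0$ as $\epsilon\to0$.

We claim that, for large $p$ and every $\mu$,
$$P_\mu(E_2)\ge\tfrac14P_\mu(E_1)^{1-\epsilon/4}.\tag{10}$$
Assume $P_\mu(E_1)>0$. Draw a sample from $P_\mu(\cdot\mid E_1)$, and redraw each cell from $P_\mu$ independently with probability $\epsilon/2$. Call the resulting law $Q$. Then $Q(E_2)\to1$ uniformly.

By the chain rule and convexity, the divergence from $P_\mu$ of the retained cells is at most the sum of their terms in the chain rule for the full sample. Each cell is retained with probability $1-\epsilon/2$. Combining this with the data processing inequality gives
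$$Q(E_2)\log\frac1{P_\mu(E_2)}-\log2\le\mathrm{KL}(Q\|P_\mu)\le(1-\epsilon/2)\log\frac1{P_\mu(E_1)},$$
which proves (10).

Let $\tilde\mu_1$ equal $\mu^B$ on $E_1$ and $\hat\mu$ elsewhere. Its gain at $\mu^B$ is $R_0-o(p)$. If $|\mu-\mu^B|^2\le R_0/8$, the triangle inequality shows that it is never farther from $\mu$ than $\hat\mu$ is. Otherwise Hoeffding's inequality for $U$ gives $P_\mu(E_1)\le e^{-cp}$. By (10), its excess risk is then at most
$$pP_\mu(E_1)\le4p\,e^{-c\epsilon p/4}P_\mu(E_2).$$

Let $\tilde\mu_2$ be the estimator of Lemma 4 for $E_2$, and take $\tilde\mu=(1-p^{-1})\tilde\mu_1+p^{-1}\tilde\mu_2$. By convexity, its gain at $\mu^B$ is at least $R_0-o(p)$, which exceeds $gR_0$ for large $p$. For large $p$ and all $\mu$,
$$\Delta(\mu)\le(4p\,e^{-c\epsilon p/4}-c_1/p)P_\mu(E_2)+2c_1M(E_2)\le2c_1e^{-\mathcal K+\delta(\epsilon)p}.$$
Letting $\epsilon\to0$ completes the proof. ∎

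## References

Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica* 93.

Berger, J. O. (1982). Bayesian robustness and the Stein effect. *Journal of the American Statistical Association* 77, 358–368.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics* 12, 864–879.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42, 855–903.

Chen, A., Owen, A. B. and Shi, M. (2015). Data enriched linear regression. *Electronic Journal of Statistics* 9, 1078–1112.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory* 36, 453–471.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* 80, 27–38.

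Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Annals of Statistics* 9, 1334–1338.

Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association* 86, 1001–1006.

Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. *Annals of Statistics* 10, 1017–1020.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics* 190, 115–132.

Hector, E. C. and Martin, R. (2024). Turning the information-sharing dial: efficient inference from different data sources. *Electronic Journal of Statistics* 18; arXiv:2207.08886.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics* 23, 396–407.

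James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium* 1, 361–379.

Johnson, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. *Annals of Mathematical Statistics* 42, 1579–1587.

Letac, G. (2022). Duality for real and multivariate exponential families. *Journal of Multivariate Analysis* 188; arXiv:2104.05510.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, R. and Lin, X. (2026). Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Zheng, C., Dasgupta, S., Xie, Y., Haris, A. and Chen, Y. Q. (2019). On data enriched logistic regression. arXiv:1911.06380.
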